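# A DIRECT PROOF OF THE STATIONARITY RATE FOR QUANTILE ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training a generator on an exact Wasserstein distance is a nonsmooth problem, because the optimal matching changes with the parameters. The main theorem of *Generative Model via Quantile Assignment* states that constant-step subgradient descent on this objective is nevertheless monotone and has stationarity rate $O(T^{-1/2})$, for every choice of Clarke subgradients. We give a proof of a few lines, with the same hypotheses and constants. The usual quadratic upper bound holds wherever the objective is differentiable, and it survives the two operations that define the Clarke gradient: limits and convex combinations. The proof needs no formula for the Clarke gradient, no subdifferential calculus, and no convex decomposition. The bound itself is known, and our contribution is the shorter derivation.

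## 1 INTRODUCTION

Optimal transport gives a natural loss for a generative model: match generated points to observations as cheaply as possible, and reduce the cost of the matching. NeuroSQL (Anonymous, 2026) does this with a fixed set of latent quantiles, alternating exact assignment with gradient steps. Its main guarantee, Proposition 2 of that paper, is a stationarity rate for the resulting objective.

The difficulty lies at parameters where several matchings are optimal. The objective may have a kink there, and the theorem allows a step along any Clarke subgradient, including one that comes from no single matching. The existing arguments first obtain a structural description of the objective. Anonymous (2026) computes its Clarke gradient by the maximum rule of Clarke (1990). General optimization results instead use a difference-of-convex decomposition (Khamaru & Wainwright, 2019) or an upper-$C^2$ representation (Aragón-Artacho et al., 2023).

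We show that this stage can be omitted. It is enough to prove one inequality away from the kinks, since the definition of the Clarke gradient then carries it to them. Both steps are classical ideas, credited in Appendix B. This note provides:

- **A direct proof of the rate.** Appendices A.3 and A.4 prove the full theorem from the smooth descent inequality and the vanishing of a gradient at a minimum.
- **The link to training.** We also prove the Wasserstein identity, monotonicity of each half-step, and the subgradient interpretation of the algorithm. The proof of the rate uses none of these.
- **A comparison with earlier proofs.** Section 4 identifies the steps removed. It also gives an example where the formula behind the original proof fails and our argument applies unchanged.

## 2 QUANTILE ASSIGNMENT

### 2.1 Background

Fix observations $X_1,\dots,X_n\in\mathbb R^p$, latent points $Q_1,\dots,Q_n\in\mathbb R^d$, a generator $G_\theta:\mathbb R^d\to\mathbb R^p$, and a cost $\ell\ge0$. NeuroSQL takes the $Q_j$ to be quantiles of a prior, but here they are arbitrary. For a permutation $\pi\in S_n$, put

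$$
\mathcal L(\theta,\pi)=\frac1n\sum_{i=1}^n\ell\big(X_i,G_\theta(Q_{\pi(i)})\big),
\qquad
\bar{\mathcal L}(\theta)=\min_{\pi\in S_n}\mathcal L(\theta,\pi). \tag{1}
$$

We call $\pi$ *optimal at* $\theta$ if it attains this minimum. The parameter space $\Theta$ is $\mathbb R^q$, or any open convex subset containing the iterates. All gradients are taken in $\theta$.

### 2.2 Training algorithm

From an initial point $\theta^0$, the algorithm repeats

$$
\text{choose }\pi^t\text{ optimal at }\theta^t,
\qquad
\theta^{t+1}=\theta^t-\eta\,\nabla\mathcal L(\theta^t,\pi^t). \tag{2}
$$

Ties may be resolved in any way.

## 3 THEORETICAL ANALYSIS

We keep the hypothesis of Anonymous (2026). All proofs are in Appendix A.

**Assumption 1 (Smoothness).** *Each $\mathcal L(\cdot,\pi)$ is differentiable on $\Theta$, and $\beta$ is a common Lipschitz constant for their gradients.*

Integration along a segment gives the smooth descent inequality. For $x,y\in\Theta$,

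$$
\begin{aligned}
&\mathcal L(y,\pi)-\mathcal L(x,\pi)-\langle\nabla\mathcal L(x,\pi),y-x\rangle\\
&\qquad=\int_0^1\big\langle\nabla\mathcal L(x+s(y-x),\pi)-\nabla\mathcal L(x,\pi),\,y-x\big\rangle\,ds
\;\le\;\frac\beta2\|y-x\|^2 .
\end{aligned}\tag{3}
$$

### 3.1 The objective as a Wasserstein distance

The first statement identifies the quantity being minimized.

**Lemma 1 (Wasserstein identity).** *If $\ell(a,b)=\|a-b\|^2$, then*

$$
\bar{\mathcal L}(\theta)=W_2^2\Big(\frac1n\sum_i\delta_{X_i},\ \frac1n\sum_j\delta_{G_\theta(Q_j)}\Big).
$$

The remaining results hold for any nonnegative cost satisfying Assumption 1.

### 3.2 Monotone descent

**Proposition 1 (Descent of both half-steps).** *Under Assumption 1, the iterates (2) with $0<\eta\le1/\beta$ satisfy*

$$
\mathcal L(\theta^{t+1},\pi^{t+1})\le\mathcal L(\theta^{t+1},\pi^t)\le\mathcal L(\theta^t,\pi^t)-\frac\eta2\|\nabla\mathcal L(\theta^t,\pi^t)\|^2 .
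$$

The objective values are therefore nonincreasing and, being nonnegative, converge.

### 3.3 Stationarity rate

As a minimum of finitely many $C^1$ functions, $\bar{\mathcal L}$ is locally Lipschitz. We use the same definition of its generalized gradient as Anonymous (2026).

**Definition 1 (Clarke gradient).** *For a locally Lipschitz function $f$,*

$$
\partial f(x)=\operatorname{conv}\Big\{\lim_{m\to\infty}\nabla f(x_m)\ :\ x_m\to x,\ f\text{ is differentiable at each }x_m,\ \text{and the limit exists}\Big\}.
$$

**Lemma 2 (Quadratic upper bound).** *Under Assumption 1, for all $x,y\in\Theta$ and all $v\in\partial\bar{\mathcal L}(x)$,*

$$
\bar{\mathcal L}(y)\le\bar{\mathcal L}(x)+\langle v,y-x\rangle+\frac\beta2\|y-x\|^2 . \tag{4}
$$

Evaluating this bound at consecutive iterates gives the main theorem.

**Proposition 2 (Stationarity rate; Anonymous, 2026, Proposition 2).** *Suppose that Assumption 1 holds, that $0<\eta\le1/\beta$, and that*

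$$
\theta^{t+1}=\theta^t-\eta H_t\quad\text{with arbitrary }H_t\in\partial\bar{\mathcal L}(\theta^t),\qquad t\ge0. \tag{5}
$$

*Then for all $T\ge1$,*

$$
\frac\eta2\sum_{t=0}^{T-1}\|H_t\|^2\le\bar{\mathcal L}(\theta^0)-\bar{\mathcal L}(\theta^T)\le\bar{\mathcal L}(\theta^0), \tag{6}
$$

$$
\min_{0\le t<T}\|H_t\|\le\sqrt{\frac{2\bar{\mathcal L}(\theta^0)}{\eta T}} . \tag{7}
$$

The original proof starts from a formula for $\partial\bar{\mathcal L}$. We recover that formula afterwards, to confirm that the training algorithm is an instance of (5).

**Corollary 1 (Training is subgradient descent).** *Under Assumption 1,*

$$
\partial\bar{\mathcal L}(x)=\operatorname{conv}\{\nabla\mathcal L(x,\pi):\pi\text{ optimal at }x\}. \tag{8}
$$

*In particular, the iterates (2) satisfy (5).*

## 4 COMPARISON WITH EARLIER PROOFS

We know of three earlier routes to Proposition 2. All end with the same telescoping sum as ours. They differ in what they establish beforehand to handle an arbitrary subgradient.

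| Route | Intermediate result | Nonsmooth results invoked |
|---|---|---|
| Anonymous (2026) | Formula (8) | Clarke's maximum rule; $\partial(-f)=-\partial f$ |
| Via Khamaru & Wainwright (2019, Theorem 1) | $h=\frac\beta2\lVert\cdot\rVert^2-\bar{\mathcal L}$ is convex, and $\partial\bar{\mathcal L}(x)=\beta x-\partial h(x)$ | A sum rule; agreement of the Clarke and convex subdifferentials |
| Via Aragón-Artacho et al. (2023, Proposition 2.2) | A representation by a compact family of quadratics | Two theorems on lower-$C^2$ functions; relations between regular and limiting subdifferentials |
| This note | Inequality (4) at differentiability points | None |

The saving remains if the cited results are replaced by direct proofs of only the parts needed.

The first route needs only the inclusion "$\subseteq$" in (8). Its direct proof, given in Appendix A.5, already uses the gradient identity behind Lemma 2. It must then extract a subsequence with a fixed optimal permutation, show that this permutation is optimal in the limit, and identify the limiting gradient. Our proof omits these three steps because no permutation appears in the inequality whose limit we take.

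The second route must prove convexity of $h$, derive its gradient inequality, extend that inequality to limits and convex combinations, and translate back to $\bar{\mathcal L}$. We apply the extension step directly to $\bar{\mathcal L}$. The third route passes from a quadratic bound for one vector at each point to a bound for all subgradients by way of a representation theorem. Appendix A.3 makes that passage directly.

**An example.** Our argument applies to any family of nonnegative functions with $\beta$-Lipschitz gradients whose pointwise minimum is attained and locally Lipschitz. On $\mathbb R$, take

$$
\varphi_*(x)=1+x^2-x,\qquad \varphi_a(x)=1+x^2+x+(x-a)^2\quad(a<0),
$$

so that $\beta=4$. The minimum is $f(x)=1+x^2-|x|$, attained by $\varphi_*$ when $x\ge0$ and by $\varphi_x$ when $x<0$. At zero only $\varphi_*$ is optimal, and $\varphi_*'(0)=-1$, whereas $\partial f(0)=[-1,1]$. Thus even the inclusion "$\subseteq$" in (8) fails for this family, while the proofs of Lemma 2 and Proposition 2 apply word for word.

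## 5 CONCLUSION AND LIMITATIONS

The stationarity theorem for quantile assignment follows from elementary calculus and the definition of the Clarke gradient. The proof covers every subgradient selection and retains the original step-size range and constants.

The earlier proofs are not long, and the gain here is the removal of their structural stage. Our ingredients are standard, so specialists may know this shortcut even though the arguments compared above do not take it. Like the original theorem, the result concerns smooth losses and exact assignment. It does not address global optimality or the block-assignment variants used in the NeuroSQL experiments.

## A PROOFS

The proof of the main theorem consists of A.3 and A.4, which use only (3) and Definition 1. Throughout, we write $f=\bar{\mathcal L}$.

### A.1 Proof of Lemma 1

Couplings of the two measures are represented by matrices $P/n$ with $P$ doubly stochastic. If atoms coincide, split their mass equally among their indices. The transport cost is linear in $P$ and equals $\mathcal L(\theta,\pi)$ at the permutation matrix of $\pi$. It therefore suffices to find an optimal $P$ with entries in $\{0,1\}$.

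By compactness, choose an optimal $P$ with the largest $\sum_{i,j}P_{ij}^2$. Suppose that exactly $k>0$ entries lie in $(0,1)$. A row or column containing one such entry contains at least two, so they occupy at most $k/2$ rows and $k/2$ columns.

For a matrix supported on these $k$ entries, zero row and column sums impose at most $k-1$ independent conditions, since the row sums and column sums have the same total. Let $D\ne0$ be a solution. For small $\varepsilon>0$, both $P\pm\varepsilon D$ are doubly stochastic. Their costs average to the minimum, so both are optimal. One has a larger sum of squares than $P$, a contradiction. ∎

### A.2 Proof of Proposition 1

The first inequality is the optimality of $\pi^{t+1}$. The second is (3) with $x=\theta^t$, $y=\theta^{t+1}$ and $\pi=\pi^t$, together with $\beta\eta\le1$. ∎

### A.3 Proof of Lemma 2

Fix $y$. If $\pi$ is optimal at $x$, then $f(x)=\mathcal L(x,\pi)$ and $f(y)\le\mathcal L(y,\pi)$, so (3) gives (4) with $v=\nabla\mathcal L(x,\pi)$. If $f$ is differentiable at $x$, this vector equals $\nabla f(x)$, because $\mathcal L(\cdot,\pi)-f$ has a minimum at $x$.

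Thus (4) holds with $v=\nabla f(x)$ at every differentiability point $x$. Its right-hand side is continuous in $(x,v)$ and affine in $v$, so the inequality survives the limits and convex combinations in Definition 1. ∎

### A.4 Proof of Proposition 2

Take $x=\theta^t$, $v=H_t$ and $y=\theta^t-\eta H_t$ in (4):

$$
f(\theta^t)-f(\theta^{t+1})\ge\eta\Big(1-\frac{\beta\eta}2\Big)\|H_t\|^2\ge\frac\eta2\|H_t\|^2 .
$$

Summing over $t<T$ and using $f\ge0$ gives (6). The smallest of the $T$ terms is at most their mean, which gives (7). ∎

### A.5 Proof of Corollary 1

*The inclusion $\subseteq$.* Let $x_m\to x$ be differentiability points of $f$. Along a subsequence, a single permutation $\pi$ is optimal at every $x_m$, and by continuity it is optimal at $x$. Along that subsequence, the gradient identity in A.3 gives

$$
\nabla f(x_m)=\nabla\mathcal L(x_m,\pi)\longrightarrow\nabla\mathcal L(x,\pi).
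$$

This proves the inclusion. It also shows that $\partial f(x)$ is the convex hull of a finite set, and hence closed.

*The inclusion $\supseteq$.* Differentiability points are dense. Indeed, in any open ball choose a point with the fewest optimal permutations. By continuity no other permutation is optimal nearby. By minimality the same ones all remain optimal nearby, so $f$ agrees there with a $C^1$ function.

Let $\pi$ be optimal at $x$, put $g=\nabla\mathcal L(x,\pi)$, and fix $u\in\mathbb R^q$. Choose differentiability points $x_m=x+u_m/m$ with $u_m\to u$. By the first part, $\nabla f(x_m)$ converges along a subsequence to some $w\in\partial f(x)$.

As shown in A.3, inequality (4) holds from $x$ to $x_m$ with $v=g$, and from $x_m$ to $x$ with $v=\nabla f(x_m)$. Adding the two gives

$$
\langle\nabla f(x_m)-g,\,x_m-x\rangle\le\beta\|x_m-x\|^2 .
$$

Multiply by $m$ and pass to the limit to obtain $\langle w,u\rangle\le\langle g,u\rangle$. Such a $w$ exists for every $u$, so no hyperplane strictly separates $g$ from the closed convex set $\partial f(x)$. Hence $g\in\partial f(x)$. ∎

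## B EXTENDED RELATED WORK

**Origin of the statements and ideas.** Lemma 1, Propositions 1 and 2, and formula (8) are stated in Anonymous (2026). The gradient identity in A.3 is the classical envelope argument; see Milgrom & Segal (2002, Theorem 1). Passing a one-sided quadratic bound to limits of gradients is standard for semiconcave functions, as is the separation argument in A.5; see Cannarsa & Sinestrari (2004, Section 3.3). Appendix A.1 is the usual perturbation proof of the Birkhoff–von Neumann theorem, and A.4 is the textbook analysis of gradient descent.

**Nonsmooth descent inequalities.** The closest earlier result is Proposition 2.2 of Aragón-Artacho et al. (2023), whose implication (iii)⇒(ii) yields our Lemma 2. It builds on the theory of lower-$C^2$ functions (Clarke et al., 1995). Aragón-Artacho et al. (2025) give a local version, and de Oliveira (2023) uses a Hölder version for Frank–Wolfe methods. Khamaru & Wainwright (2019, Theorem 1) obtain the rate (7), with the same constant, for a smooth function minus a convex one.

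**Optimization of transport losses.** Mérigot et al. (2021) analyze gradient descent for Wasserstein approximation by point clouds, where the objective is semiconcave. Vauthier (2026) proves convergence of the iterates for sliced Wasserstein losses with several classes of targets. Le (2026) establishes an analogue of (8) for general measures and uses it to study the convergence of empirical subgradients.
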